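# Statistical Significance of Clustering with an Unknown Dissimilarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Clusters are often computed from a dissimilarity matrix when neither the underlying coordinates nor the formula behind the entries is available. We study when such clusters can be declared significant. Suppose that the dissimilarity is convex in each argument, as every norm distance is. We give a closed-form $p$-value for the hypothesis of a single log-concave cluster, valid at every sample size and in every dimension, and a lower confidence bound for the number of clusters. We then find the exact price of not knowing the dissimilarity. For squared Euclidean distances from a balanced mixture of $N(\pm\mu,I_d)$, with $d=o(n\log n)$ and $\log\log n=o(\log d)$, the detection threshold is $\|\mu\|^2=(1+o(1))\log d$. Our test attains it. Below it, one log-concave cluster with a convex dissimilarity reproduces the matrix up to vanishing total variation. If convexity is replaced by translation invariance, the dissimilarity matrix of every iid population is a weak limit of single-cluster matrices. No test with an open rejection region then has power above its level.

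**KEYWORDS:** Detection threshold; High-dimension low-sample size data; Isoperimetry; Log-concavity; Multidimensional scaling

## 1. Introduction

A clustering algorithm returns groups whether or not the population contains any. Deciding which groups are real requires a definition of a single cluster and a test of that definition.

SigClust (Liu et al. 2008) takes a cluster to be Gaussian and calibrates the 2-means cluster index by simulation. Shen, Bhamidi, and Liu (2024) observed that an analyst may hold only a dissimilarity matrix, and proposed running SigClust on a multidimensional scaling (MDS) embedding. Their guarantees on size and power concern Gaussian clusters and Euclidean distances. They asked for theory under more general null distributions and for consistent estimation of the number of clusters.

Log-concavity is an established nonparametric definition of a cluster (Walther 2002). When coordinates are available, it can be tested by projecting the data onto a line (Dunn et al. 2025; Guo and Shah 2025). That approach relies on linearity. With an unknown dissimilarity, an MDS coordinate is an unknown nonlinear function of the data, and it need not be unimodal under the null. Criteria based only on dissimilarities, such as silhouettes (Rousseeuw 1987) and dip tests on distances (Kalogeratos and Likas 2012), come with no Type I error guarantee in this setting.

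This article treats the dissimilarity as a nuisance parameter, along with the dimension and the distribution. There are three main results.

1. **A finite-sample test.** If the dissimilarity is convex in each argument, a single log-concave cluster must produce near ties between the groups found by any algorithm. The closest tie in a held-out sample gives a $p$-value. The same formula bounds the number of clusters from below, and the bound is consistent for sufficiently separated Gaussian mixtures.

2. **A sharp threshold.** For two balanced spherical Gaussian clusters, in the range of dimensions given in the abstract, the test succeeds once the signal-to-noise ratio (SNR) exceeds $(1+\epsilon)\log d$. No test that is valid for all convex dissimilarities succeeds below $(1-\epsilon)\log d$. Thus MDS can display two almost perfectly separated groups whose significance cannot be established from the matrix.

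3. **An impossibility theorem.** There are log-concave laws for which a coordinate of $X$ can be recovered almost exactly from $X-X'$, where $X'$ is an independent copy. As a result, one cluster with a translation-invariant dissimilarity can imitate any population.

The first result rests on the cross-ratio isoperimetric inequality of Lovász and Vempala (2007), which was developed for sampling algorithms. The third repeatedly adjoins a sum over independent copies as a new coordinate, a version of the suspension device of Bizeul, Klartag, and Lehec (2026).

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A distribution is *log-concave* if it is a point mass or has a density $e^{-V}$ on its affine hull, with $V$ convex and possibly infinite. The positive constants $c,C$ may change from line to line.

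### 2.2. Problem Formulation

Unobserved objects $X_1,\dots,X_n$ are iid from a distribution $P$ on a convex set $\Omega$ in a Euclidean space. We observe
$$D_{ij}=D(X_i,X_j),\qquad i\ne j,$$
where $D:\Omega^2\to[0,\infty)$ is symmetric and measurable. The values $D(x,x)$ play no role, and we set $D_{ii}=0$.

We call $D$ *convex* if $D(\cdot,y)$ is convex for every $y$. Examples include:

- all norm distances and their nondecreasing convex transforms;
- the squared Hellinger and Jensen–Shannon divergences;
- optimal transport costs between histograms, with a symmetric ground cost.

Let $\mathcal H_K$ be the hypothesis that $D$ is convex and $P$ is a mixture of at most $K$ log-concave distributions. The dimension, $P$ and $D$ are otherwise unrestricted. Assessing the significance of clustering means testing $\mathcal H_1$.

### 2.3. Multidimensional Scaling

For an $m\times m$ dissimilarity matrix $\mathbf D$, let $B=-\frac12J\mathbf DJ$, where $J=I-\mathbf 1\mathbf 1^T/m$. In this convention the Euclidean case is $D(x,y)=\|x-y\|^2$. If $B$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_1,e_2,\dots$, the embedding used for $k$ groups is
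$$Y=\big(\sqrt{\lambda_1-\lambda_k}\,e_1,\dots,\sqrt{\lambda_{k-1}-\lambda_k}\,e_{k-1}\big).$$
For $k=2$ this is the first classical MDS coordinate, up to scale.

### 2.4. The Margin Test

Fix $k\ge2$.

**Step 1.** Use $m=\lfloor n/2\rfloor$ objects for training and the rest for validation.

**Step 2.** Apply $k$-means to the MDS embedding of the training objects, obtaining groups $G_1,\dots,G_k$. If some group has fewer than two members, set $p_k=1$ and stop.

**Step 3.** Let $U=\max D_{jl}-\frac12\min D_{jl}$, where both extremes are over distinct training objects. Define the *scores* $\varphi_a=U-F_a$, where
$$F_a(x)=\frac1{|G_a|}\sum_{j\in G_a}D(x,X_j)-\frac1{2|G_a|(|G_a|-1)}\sum_{j,l\in G_a,\ j\ne l}D_{jl}.$$

**Step 4.** Discard validation objects that have a nonpositive score. Assign each remaining object to the group with the largest score, breaking ties by index. Let $N$ be the smallest of the $k$ counts. If $N=0$, set $p_k=1$ and stop.

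**Step 5.** For each retained object, divide its largest score by its second largest. Let $1+\hat\eta$ be the smallest of these ratios.

**Step 6.** Report
$$p_2=(1+\hat\eta)^{-N},\qquad p_k=(1+\hat\eta/2)^{-N}\quad(k\ge3).$$

For example, with $k=2$, $N=30$ and $\hat\eta=0.2$, the $p$-value is about $0.004$.

### 2.5. The Number of Clusters

Given $K_{\max}\ge2$ and a level $\alpha$, let
$$\hat K=\max\{k\in\{2,\dots,K_{\max}\}:p_k\le\alpha/(K_{\max}-1)\},$$
with $\hat K=1$ if the set is empty.

## 3. Theoretical Properties

We begin with the null hypothesis. For concave functions $\varphi_1,\dots,\varphi_k$ on $\Omega$, let $\mathcal K$ be the set where all of them are positive. Let $C_a\subseteq\mathcal K$ be the cell where $\varphi_a$ is largest, with ties broken by index. For $\eta>0$, put
$$R_a(\eta)=\Big\{x\in\mathcal K:\varphi_a(x)\ge(1+\eta)\max_{b\ne a}\varphi_b(x)\Big\}\subseteq C_a.$$

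**Lemma 3.1.** *If $P$ is log-concave and $P(\mathcal K)>0$, then*
$$P(C_a)\ge\big[1+\eta\{1-P(C_a\mid\mathcal K)\}\big]\,P(R_a(\eta)).\tag{1}$$

Equality holds for the uniform distribution on $[0,1]$ with $\varphi_1(x)=x$ and $\varphi_2(x)=1-x$.

**Theorem 3.2 (Validity).** *Under $\mathcal H_{k-1}$, we have $\Pr(p_k\le\alpha)\le\alpha$ for every $n$ and $\alpha\in(0,1)$. Under $\mathcal H_K$, we have $\Pr(\hat K>K)\le\alpha$. Both statements remain true if Step 2 is replaced by any method that uses only the training objects.*

Next we consider power. In the Gaussian alternatives below, $D_{ij}=\|X_i-X_j\|^2$, although the test is not told this. The $k$-means step is understood to return a global minimizer.

**Theorem 3.3 (Consistency).** *Fix $2\le K\le K_{\max}$, $w>0$ and $L\ge1$. Let $P=\sum_{a=1}^K\pi_aN(\mu_a,\Sigma)$ with $\Sigma\neq0$, where the dimension and the parameters may depend on $n$. Suppose that $\pi_a\ge w$ and $\Delta\le\|\mu_a-\mu_b\|\le L\Delta$ for $a\ne b$. There are $C_0,c_0>0$, depending only on $K,w,L$, such that if*
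$$\Delta^2\ge C_0\Big(\|\Sigma\|\log n+\|\Sigma\|_F\sqrt{\frac{\log n}{n}}\Big),\tag{2}$$
*then $\Pr(p_K\le e^{-c_0\sqrt n})\to1$. If also $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt n)$, then $\Pr(\hat K=K)\to1$.*

*Remark 1.* For means $\pm\mu$, put $\mathrm{SNR}=\|\mu\|^2/\|\Sigma\|$. Theorems 3.5 and 3.6 of Shen, Bhamidi, and Liu (2024) require $\mathrm{SNR}/(\log n+d/n)\to\infty$. Condition (2) holds once the SNR exceeds a constant multiple of $\log n+\sqrt{d\log n/n}$, which is a weaker requirement.

The next result shows that a logarithmic term cannot be avoided.

**Theorem 3.4 (Imitating two Gaussians).** *There are absolute constants $c,C>0$ with the following property. Let the $X_i$ be iid from $\frac12N(\mu,I_d)+\frac12N(-\mu,I_d)$. Suppose that $b\ge\max(1,\|\mu\|)$ satisfies*
$$b^2\big(e^{\|\mu\|^2/2}+b\big)\le c\sqrt d.\tag{3}$$
*Then there are a log-concave law $Q$ on $\mathbb R^{d+1}$ and a symmetric, nonnegative, jointly convex function $D$ such that, for every $n$ and iid $W_i\sim Q$, the laws of*
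$$\big(D(W_i,W_j)\big)_{i<j\le n}\quad\text{and}\quad\big(\|X_i-X_j\|^2\big)_{i<j\le n}$$
*are within total variation distance $Cn^2e^{-b^2/2}$.*

The margin test succeeds essentially where this construction stops working.

**Theorem 3.5 (Sharp threshold).** *Let $P=\frac12N(\mu,I_d)+\frac12N(-\mu,I_d)$, and fix $\epsilon,\alpha\in(0,1)$. Suppose that $n\to\infty$ and $\log\log n=o(\log d)$.*

*(a) If $\|\mu\|^2\le(1-\epsilon)\log d$, every level-$\alpha$ test of $\mathcal H_1$ has power at most $\alpha+o(1)$.*

*(b) If $\|\mu\|^2\ge(1+\epsilon)\log d$ and $d=o(n\log n)$, then $p_2\to0$ in probability.*

*Remark 2.* Suppose that $d\asymp n$. If $\|\mu\|\to\infty$, however slowly, Lemma A.1 shows that $F_1-F_2$ concentrates near two points after rescaling. If $D$ were known to be squared Euclidean, this would contradict the null, since $F_1-F_2$ would be affine and would therefore have a log-concave law. The factor $\log d$ thus comes from not knowing $D$. In this regime the threshold is half the SNR needed for exact recovery of the labels (Ndaoud 2022).

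One might hope that translation invariance would lower the threshold, or serve as a substitute for convexity. The following lemma is the obstacle to both.

**Lemma 3.6 (Sums from differences).** *There is a sequence of log-concave laws $P_\ell$ on Euclidean spaces, linear functionals $T_\ell$, and even convex functions $H_\ell$ such that, for independent $X,X'\sim P_\ell$,*
$$\big(T_\ell(X),\,T_\ell(X'),\,H_\ell(X-X')\big)\Longrightarrow(Z_1,\,Z_2,\,Z_1+Z_2),$$
*where $Z_1,Z_2$ are independent standard normal variables.*

This is impossible for centrally symmetric laws, under which $E(X+X'\mid X-X')$ is constant.

Fix $n$, and consider matrices of the form
$$D_{ij}=\big(\varrho(X_i,X_j)-\kappa\big)_+,\tag{4}$$
where the $X_i$ are iid log-concave in some dimension and $\kappa\ge0$ is an additive constant. Let $\mathcal N$ be the set of their laws when $\varrho$ is a norm distance. Let $\mathcal T$ be the corresponding set when $\varrho$ is a measurable translation-invariant metric. Every member of $\mathcal N$ satisfies $\mathcal H_1$.

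**Theorem 3.7 (Universality).**

*(a) Let the $W_i$ be iid log-concave on $\mathbb R^p$, and let $g$ be symmetric, nonnegative, finite and jointly convex on $\mathbb R^p\times\mathbb R^p$. The law of $(g(W_i,W_j))_{i<j\le n}$ lies in the weak closure of $\mathcal N$.*

*(b) Let the $W_i$ be iid on any measurable space, and let $g$ be any symmetric, nonnegative, finite measurable function. The law of $(g(W_i,W_j))_{i<j\le n}$ lies in the weak closure of $\mathcal T$. If $g$ takes values in $[a,2a]$ for some $a>0$, one can take $\kappa=0$.*

Call a test *regular* at a model if its rejection region is open, or has a boundary of probability zero under that model. When each entry has a continuous distribution, every test based on rounded entries is regular.

**Corollary 3.8.** *Theorem 3.5(a) also holds for tests that have level $\alpha$ only over $\mathcal N$, provided they are regular at the Gaussian mixture. A test with level $\alpha$ over $\mathcal T$ has power at most $\alpha$ against every model in Theorem 3.7(b) at which it is regular.*

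## 4. Discussion

Under the log-concave definition of a cluster, some knowledge of the dissimilarity is needed to assess significance. Translation invariance is not enough for regular tests. Convexity is enough, and it permits finite-sample inference with no covariance estimate and no simulation.

Several questions remain.

- Theorem 3.5(b) requires $d=o(n\log n)$. For larger $d$, Theorem 3.3 is within a factor $\sqrt{\log n}$ of the order $\sqrt{d/n}$ that is necessary even with known Euclidean distances (Verzelen and Arias-Castro 2017). We have not closed this gap.
- The lower bound for norms uses the constant $\kappa$ in (4). The threshold could be smaller if $\kappa$ is known to be zero.
- Nonconvex dissimilarities, including the Canberra distance, are not covered by Theorem 3.2.

The $p$-value is also sensitive to a single ambiguous validation object, and we have not studied its power numerically.

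## Appendix: Proofs

### A.1. Proofs of Lemma 3.1 and Theorem 3.2

Let $S$ be a convex body. For distinct interior points $x,y$, let $p,q$ be the endpoints of the chord through them, in the order $p,x,y,q$. The cross-ratio distance $d_S$ is defined by
$$1+d_S(x,y)=\frac{\|p-y\|\,\|x-q\|}{\|p-x\|\,\|y-q\|}.$$
We use the following theorem of Lovász and Vempala (2007). If $\nu$ has a log-concave probability density with support $S$, then every measurable partition $S=S_1\cup S_2\cup S_3$ satisfies
$$\nu(S_3)\ge\inf_{x\in S_1,\,y\in S_2}d_S(x,y)\;\nu(S_1)\nu(S_2).\tag{5}$$

*Proof of Lemma 3.1.* The claim is immediate for a point mass. Otherwise, work in the affine hull of $P$. Let $\nu$ be $P$ conditioned on the intersection of the convex set $\mathcal K$ with a large ball. Its support $S$ is a convex body whose interior lies in $\mathcal K$.

Take interior points $x\in R_a(\eta)$ and $y\notin C_a$. Choose $b\ne a$ with $\varphi_b(y)\ge\varphi_a(y)$. Both functions are positive and concave on the open chord, so
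$$\frac{\varphi_a(x)}{\varphi_a(y)}\le\frac{\|x-q\|}{\|y-q\|},\qquad\frac{\varphi_b(y)}{\varphi_b(x)}\le\frac{\|p-y\|}{\|p-x\|}.$$
The product of the left sides is at least $1+\eta$. Hence $d_S(x,y)\ge\eta$. Since $\nu(\partial S)=0$, inequality (5) gives
$$\nu(C_a)-\nu(R_a(\eta))\ge\eta\,\nu(R_a(\eta))\{1-\nu(C_a)\}.$$
Letting the ball grow proves (1). ∎

*Proof of Theorem 3.2.* Condition on the training objects and their groups, so that the scores are fixed concave functions. Condition also on the cell, if any, that contains each validation object. Let $N_a$ be the cell counts, and assume that $N=\min_aN_a\ge1$. The validation objects remain independent, so for $\eta>0$,
$$\Pr(\hat\eta\ge\eta\mid\cdot)=\prod_a\left\{\frac{P(R_a(\eta))}{P(C_a)}\right\}^{N_a}.\tag{6}$$

If $k=2$, put $q=P(C_1\mid\mathcal K)$. By (1), the right side of (6) is at most
$$\big[(1+\eta q)\{1+\eta(1-q)\}\big]^{-N}\le(1+\eta)^{-N}.$$

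For general $k$, each mixture component $P_j$ gives mass greater than $P_j(\mathcal K)/2$ to at most one cell. There are fewer than $k$ components, so some cell $C_a$ satisfies $P_j(C_a)\le P_j(\mathcal K)/2$ for all $j$. By (1),
$$P_j(C_a)\ge(1+\eta/2)P_j(R_a(\eta))\quad\text{for all }j.$$
Averaging over the components shows that (6) is at most $(1+\eta/2)^{-N}$.

In both cases the bound is continuous and strictly decreasing in $\eta$, and $p_k$ is its value at $\hat\eta$. Thus $\Pr(p_k\le\alpha\mid\cdot)\le\alpha$. A union bound over $k>K$ gives the statement about $\hat K$. ∎

### A.2. Proofs of Theorems 3.3 and 3.5(b)

In this section constants may depend on $K,w,L$. Put
$$\sigma^2=\|\Sigma\|,\qquad\theta=\sigma^2+\frac{\|\Sigma\|_F}{\sqrt m},\qquad R=\Delta^2+\|\Sigma\|_F\sqrt{\log n}+\sigma^2\log n.$$

**Lemma A.1.** *Consider the mixture of Theorem 3.3 with $k=K$, and assume $\theta=o(\Delta^2)$ in place of (2). The following hold with probability tending to one, after relabeling the groups.*

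*(i) Given the training objects, let $X$ be a new object from component $a$, and let $b\ne a$. Then $F_b(X)-F_a(X)$ is Gaussian with mean $(1+o(1))\|\mu_a-\mu_b\|^2$. Its ratio of mean to standard deviation is at least*
$$t_n=(1-o(1))\frac{\Delta^2}{2\sigma\Delta+C\theta}.$$

*(ii) All validation scores are at most $CR$, and $N\ge cn$.*

*Proof.* Translate so that $\|\mu_a\|\le L\Delta$ for all $a$. Write the training data matrix as $M+Z$, where the rows of $M$ are component means and the rows of $Z$ are iid $N(0,\Sigma)$. With probability tending to one, each component has at least $wm/2$ training objects and
$$\|ZZ^T-(\operatorname{tr}\Sigma)I\|\le Cm\theta,\qquad\|Z\Sigma^{1/2}\|\le C\sqrt m\,\theta,\qquad\max_a\|Z\mu_a\|\le C\sqrt m\,\sigma\Delta.\tag{7}$$
The first two bounds follow from Bernstein's inequality for the weighted chi-squared variables $\|Z^Tv\|^2$ and $\|\Sigma^{1/2}Z^Tv\|^2$, with a union bound over a $1/4$-net of the unit sphere of $\mathbb R^m$. The third is a chi-squared tail bound.

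*The training groups.* Let $B_0=JMM^TJ$. By (7),
$$B=B_0+(\operatorname{tr}\Sigma)J+E,\qquad\|E\|\le Cm(\theta+\sigma\Delta)=o(m\Delta^2).$$
The rank of $B_0$ is at most $K-1$. By Weyl's inequality, the eigenvalues of $B$ on $\mathbf 1^\perp$ from the $K$th onward are within $\|E\|$ of $\operatorname{tr}\Sigma$. Therefore $\|YY^T-B_0\|\le2\|E\|$.

For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|_F^2$ is at most the nuclear norm of $A-A'$ (Powers and Størmer 1970). Hence
$$\|(YY^T)^{1/2}-B_0^{1/2}\|_F^2\le4K\|E\|=o(m\Delta^2).$$
The rows of $(YY^T)^{1/2}$ are isometric to those of $Y$. The matrix $B_0^{1/2}$ has $K$ distinct rows, one for each component, and they are at least $\Delta$ apart.

Apply $K$-means to the rows of $(YY^T)^{1/2}$. By optimality and the triangle inequality, the matrix of fitted centers is within squared Frobenius distance $o(m\Delta^2)$ of $B_0^{1/2}$. So all but $o(m)$ objects have a fitted center within $\Delta/3$ of their own row of $B_0^{1/2}$. This matches centers to components bijectively, and only $o(m)$ objects are misclassified.

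*The scores.* Let $\bar x_a$ be the mean of group $G_a$. Expanding the squares gives
$$F_a(x)=\|x\|^2-2\langle x,\bar x_a\rangle+\frac1{|G_a|(|G_a|-1)}\sum_{j,l\in G_a,\ j\ne l}\langle X_j,X_l\rangle.$$
Write $\bar x_a=\bar\mu_a+\bar z_a$ according to the decomposition $M+Z$. Then $\|\bar\mu_a-\mu_a\|=o(\Delta)$. Since $|G_a|\ge cm$, the bounds (7) give
$$|\langle\bar z_a,\mu_b\rangle|\le C\sigma\Delta,\qquad\|\Sigma^{1/2}\bar z_a\|\le C\theta.$$
The off-diagonal part of $ZZ^T$ has norm at most $Cm\theta$. Together with (7), this shows that the last term of $F_a$ is $\|\mu_a\|^2+o(\Delta^2)$. For $X=\mu_a+z$ we obtain
$$F_b(X)-F_a(X)=\|\mu_a-\mu_b\|^2+o(\Delta^2)-2\langle z,\bar x_b-\bar x_a\rangle,$$
where the error term depends only on the training objects. The last term has standard deviation at most $(2+o(1))\sigma\|\mu_a-\mu_b\|+C\theta$. This proves (i).

By Bernstein's inequality and a union bound, all off-diagonal $D_{ij}$ lie within $CR$ of $2\operatorname{tr}\Sigma$ with probability tending to one. Each score is at most $3/2$ times the range of these entries, which gives the first claim in (ii).

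A validation object is retained if all its dissimilarities to the training objects are smaller than the largest training dissimilarity. By exchangeability, this fails with probability $2/(m+1)$. Also $t_n\to\infty$. Hence all but $o_P(n)$ validation objects are retained and correctly assigned, so $N\ge cn$. ∎

*Proof of Theorem 3.3.* Condition (2) implies $\theta=o(\Delta^2)$ and $R\le C\sqrt n\,\Delta^2$. For large $C_0$, it also implies $t_n^2\ge25\log n$. By the Gaussian tail bound, each difference in Lemma A.1(i) is below $\Delta^2/2$ with probability at most $n^{-2}$. Thus, with probability tending to one,
$$\hat\eta\ge c\Delta^2/R\ge c/\sqrt n\quad\text{and}\quad N\ge cn.$$
This gives $p_K\le e^{-c_0\sqrt n}$. Under the conditions on $\alpha$, it follows that $\Pr(\hat K\ge K)\to1$, while Theorem 3.2 gives $\Pr(\hat K>K)\to0$. ∎

*Proof of Theorem 3.5(b).* Here $\Delta=2\|\mu\|$ and $\sigma=1$. The assumption $d=o(n\log n)$ gives $\theta=o(\Delta)$, so $t_n^2\ge(1+\epsilon-o(1))\log d$.

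Put $\delta=d^{1/2+\epsilon/4}/n$, which tends to zero. Bounding the Gaussian density in Lemma A.1(i), a validation object satisfies $|F_1-F_2|\le\delta\Delta^2$ with conditional probability at most
$$\sup_{t\ge t_n}3\delta t\,e^{-(1-2\delta)^2t^2/2}\le\delta\,d^{-(1+\epsilon)/2+o(1)}.$$
The expected number of such objects is at most $d^{-\epsilon/4+o(1)}\to0$.

Since $\log n=d^{o(1)}$, we have $\Delta^2/R\ge d^{-1/2-o(1)}$. With probability tending to one, therefore,
$$\hat\eta\ge c\delta\Delta^2/R\ge d^{\epsilon/4-o(1)}/n\quad\text{and}\quad N\ge cn.$$
Hence $p_2\to0$ in probability. ∎

### A.3. Proofs of Theorems 3.4 and 3.5(a)

We write the bimodal coordinate as a nonlinear function of a log-concave variable. This destroys convexity of the squared distance. We then restore convexity by a change of variables in the radius of the remaining coordinates.

*Proof of Theorem 3.4.* Put $s=\|\mu\|^2$ and $r_0=\sqrt{d-2}$. When the constant in (3) is small, $d$ and $r_0/b^3$ exceed any prescribed absolute constant.

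After a rotation, $X=(Z,r\omega)$. Here $Z\sim\frac12N(\sqrt s,1)+\frac12N(-\sqrt s,1)$, the radius $r$ has the chi distribution with $d-1$ degrees of freedom, and $\omega=G/\|G\|$ with $G\sim N(0,I_{d-1})$. The variables $Z,r,G$ are independent, and
$$\|X_1-X_2\|^2=(Z_1-Z_2)^2+r_1^2+r_2^2-2r_1r_2\langle\omega_1,\omega_2\rangle.\tag{8}$$

*Step 1: The bimodal coordinate.* Condition $Z$ on $|Z|\le2b$. This changes its law by at most $Ce^{-b^2/2}$ in total variation. The resulting density $f$ is even, and $1/f(0)\le Ce^{s/2}$.

On $[0,2b]$, the function $(\log f)'(z)=-z+\sqrt s\tanh(\sqrt s\,z)$ is concave and vanishes at zero. So $f$ is unimodal on this interval, and
$$\int_0^z|(1/f)'|\le\frac1{f(0)}+\frac1{f(z)}.$$

Put $M=r_0/(6b)$ and $\delta=8b/M$. Let $\Lambda$ be the odd solution on $[-2b,2b]$ of
$$\Lambda'=\delta\big(|\Lambda|+|(1/f)'|\big),\qquad\Lambda(0)=0,$$
and let $h(z)=1-\int_0^z\Lambda f$. For $z\ge0$, Grönwall's inequality gives
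$$0\le\Lambda(z)\le\delta e^{2b\delta}\{1/f(0)+1/f(z)\}.$$
Therefore, by (3),
$$0\le1-h\le\delta e^{2b\delta}\{1/f(0)+2b\}\le\tfrac12.$$

Let $\zeta$ be the inverse of $z\mapsto\int_0^zf/h$, and put $T=\zeta^{-1}(Z)$. On a compact interval $\mathcal I$, the variable $T$ has density $e^{-V_0}=h\circ\zeta$. Differentiating gives $\zeta'=(h/f)\circ\zeta$ and $V_0'=\Lambda\circ\zeta$. Moreover,
$$|(h/f)'|=|-\Lambda+h(1/f)'|\le\Lambda'/\delta.$$
It follows that
$$V_0''\ge\delta|\zeta''|.\tag{9}$$
In particular, $T$ is log-concave.

*Step 2: The radius.* The density of $r$ is proportional to $e^{-g}$, where $g(r)=r^2/2-r_0^2\log r$. This function is minimized at $r_0$. It satisfies $g''\ge1$, and $g''\le5$ on $[r_0/2,\infty)$.

Replace $g$ on $(-\infty,r_0-b]$ by its tangent line at $r_0-b$, whose slope lies in $[-3b,-b]$. Call the result $\tilde g$. Both versions of the law give probability at most $Ce^{-b^2/2}$ to $|r-r_0|>b$, and they agree after conditioning on the complement. From now on, let $r$ have density proportional to $e^{-\tilde g}$. Note that $\hat g(r)=\tilde g(r)+3br$ is convex and nondecreasing.

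*Step 3: The log-concave law.* Put
$$\xi=(G,T),\qquad V(\xi)=\tfrac12\|G\|^2+V_0(T),\qquad v=r-\frac{V(\xi)}{3b}.$$
Let $Q$ be the law of $W=(v,\xi)\in\mathbb R^{d+1}$. The change of variables has Jacobian one. Up to a constant, the negative log density of $Q$ on $\{T\in\mathcal I\}$ is
$$V(\xi)+\tilde g\Big(v+\frac{V(\xi)}{3b}\Big)=\hat g\Big(v+\frac{V(\xi)}{3b}\Big)-3bv.$$
This is convex, so $Q$ is log-concave.

*Step 4: The dissimilarity.* Fix a smooth function $\nu$ on $[0,4]$ with $\nu(t)=t^{-1/2}$ for $t\ge1/4$, and put
$$\Theta(G)=\nu(\|G\|^2/r_0^2)\,G/r_0.$$
On $\|G\|\le2r_0$, the map $\Theta$ is bounded by $C$, and its first two derivatives have operator norms at most $C/r_0$ and $C/r_0^2$. Also fix a smooth compactly supported function $\chi$ with $|\chi|\le1/2$ and $\chi(t)=t$ for $|t|\le1/4$.

Let $\Xi$ be the compact convex set of points $(r_1,\xi_1,r_2,\xi_2)$ with $|r_i-r_0|\le b$, $\|G_i\|\le2r_0$ and $T_i\in\mathcal I$. On $\Xi$ define $\Psi=\Psi_1+\Psi_2$, where
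$$\Psi_1=\{\zeta(T_1)-\zeta(T_2)\}^2+MV_0(T_1)+MV_0(T_2),$$
$$\Psi_2=r_1^2+r_2^2-2r_1r_2\,\chi\big(\langle\Theta(G_1),\Theta(G_2)\rangle\big)-\frac{r_0}2(r_1+r_2)+\frac M2\big(\|G_1\|^2+\|G_2\|^2\big).$$
We check three properties.

- *$\Psi_1$ is convex.* Its Hessian is a positive semidefinite matrix of rank one plus a diagonal matrix. Since $|\zeta|\le2b$, the entries of the latter are at least $MV_0''-8b|\zeta''|$, which is nonnegative by (9).
- *$\Psi_2$ is convex.* The $(r_1,r_2)$ block of its Hessian is at least $I$, because $|\chi|\le1/2$. The mixed block has norm at most $C$. The $(G_1,G_2)$ block is at least $(M-C)I$. The Schur complement is nonnegative once $M\ge C+C^2$.
- *$\Psi$ is nondecreasing in $r_1$ and $r_2$.* Indeed, $\partial\Psi/\partial r_1\ge2r_1-r_2-r_0/2\ge r_0/2-3b\ge0$.

Let $\bar\Psi$ be the supremum of the tangent planes of $\Psi$ at points of $\Xi$. It is finite and convex on the whole space, symmetric in the two objects, nondecreasing in $r_1,r_2$, and equal to $\Psi$ on $\Xi$. For the next formula, extend $V_0$ beyond $\mathcal I$ by its tangent lines. Define
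$$D(W_1,W_2)=\Big[\bar\Psi\Big(v_1+\frac{V(\xi_1)}{3b},\,\xi_1,\,v_2+\frac{V(\xi_2)}{3b},\,\xi_2\Big)+\frac{r_0}2(v_1+v_2)\Big]_+.$$
Convex functions have been substituted into arguments in which $\bar\Psi$ is nondecreasing, so $D$ is jointly convex.

*Step 5: Comparison.* Since $r_0v/2=r_0r/2-MV(\xi)$, the added terms cancel on $\Xi$. Thus $D(W_i,W_j)$ equals the expression in (8) for all pairs, provided that for all $i\neq j$,
$$|r_i-r_0|\le b,\qquad r_0/2\le\|G_i\|\le2r_0,\qquad|\langle\omega_i,\omega_j\rangle|\le1/4.$$
By Gaussian and spherical concentration, each condition of the last two kinds fails with probability at most $Ce^{-cd}\le Ce^{-b^2/2}$. A union bound, including the modifications in Steps 1 and 2, completes the proof. ∎

*Proof of Theorem 3.5(a).* Take $b^2=\max(\|\mu\|^2,6\log n)$. Then $b=d^{o(1)}$, and the left side of (3) is at most $d^{(1-\epsilon)/2+o(1)}$. By Theorem 3.4, the alternative is eventually within total variation distance $C/n$ of a model in $\mathcal H_1$. ∎

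### A.4. Proof of Lemma 3.6

Consider triples $(P,T,H)$ in which $P$ has a log-concave density on some Euclidean space, $T$ is linear, and $H$ is even, convex and Lipschitz. Each triple determines the law of $(T(X),T(X'),H(X-X'))$ on $\mathbb R^3$. Let $\mathcal L$ be the closure of these laws in the quadratic Wasserstein distance.

For $\rho\in[0,1]$ and independent standard normal $Z_1,Z_2,Z_3$, let $\gamma_\rho$ be the law of
$$\big(Z_1,\ Z_2,\ \rho(Z_1+Z_2)+\sqrt{2\rho(1-\rho)}\,Z_3\big).$$
The set $\{\rho:\gamma_\rho\in\mathcal L\}$ is closed and contains zero. We show that its maximum is one, which proves the lemma.

*Step 1: An operation on $\mathcal L$.* Let $\psi\ge0$ be convex, nondecreasing and Lipschitz, and let $\beta_1,\beta_2>0$. Suppose that the law of $(S_1,S_2,S_3)$ is in $\mathcal L$. We claim that $\mathcal L$ contains the centered Gaussian law with the same covariance as
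$$\Big(\beta_1\psi(S_1),\ \ \beta_1\psi(S_2),\ \ \beta_2\Big\{\psi\Big(\frac{S_3+S_1-S_2}2\Big)+\psi\Big(\frac{S_3-S_1+S_2}2\Big)\Big\}\Big).\tag{10}$$

The map in (10) is Lipschitz, so this covariance is continuous in the Wasserstein distance. It therefore suffices to treat a law that comes from a triple $(P,T,H)$. Write $e^{-V}$ for the density of $P$. For $\eta>0$, let $P_\eta$ have density proportional to $e^{-V-\eta\psi\circ T}$.

Take independent $X^{(1)},\dots,X^{(\ell)}\sim P_\eta$ and an independent standard exponential variable $E$. Define
$$q(x_1,\dots,x_\ell)=\frac{\beta_1}{\sqrt\ell}\sum_{j=1}^\ell\Big\{\psi(T(x_j))-\int\psi\circ T\,dP_\eta\Big\},$$
and adjoin the coordinate
$$t=q(X^{(1)},\dots,X^{(\ell)})+\frac{\beta_1}{\eta\sqrt\ell}E.$$
In the joint density, the terms involving $\psi$ cancel in the exponent. The density is proportional to
$$\exp\Big\{-\sum_jV(x_j)-\frac{\eta\sqrt\ell}{\beta_1}\,t\Big\}\,\mathbf 1\{t\ge q(x_1,\dots,x_\ell)\}.$$
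It is log-concave because $q$ is convex.

Use $t$ as the new linear functional. For the new function, take
$$\tilde H(x_1,\dots,x_\ell,t)=\frac{\beta_2}{\sqrt\ell}\sum_{j=1}^\ell\Big\{\psi\Big(\frac{H(x_j)+T(x_j)}2\Big)+\psi\Big(\frac{H(x_j)-T(x_j)}2\Big)-c_\eta\Big\},$$
where $c_\eta$ centers each summand when $x_j$ is a difference of two independent draws from $P_\eta$. The function $\tilde H$ is Lipschitz. It is convex because $\psi$ is convex and nondecreasing. It is even because $H$ is even and $T$ is odd.

We have thus constructed a new triple. As $\ell\to\infty$, its law converges by the central limit theorem, with second moments, to the centered Gaussian law whose covariance is that of (10) under $P_\eta$. Letting $\eta\to0$ and using dominated convergence proves the claim.

When $(S_1,S_2,S_3)$ is Gaussian, the claim extends to $\psi(t)=e^{at}$ with $a>0$. To see this, continue the exponential linearly beyond a level that tends to infinity, and use dominated convergence again.

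*Step 2: Strict improvement.* Suppose that $(S_1,S_2,S_3)\sim\gamma_\rho\in\mathcal L$ with $\rho<1$. Put
$$A=\frac{S_1+S_2}{\sqrt2},\qquad B=\frac{S_1-S_2}{\sqrt2},\qquad\hat A=\frac{S_3}{\sqrt2}.$$
Then $\hat A$, $A-\hat A$ and $B$ are independent centered normal variables, with variances $\rho$, $1-\rho$ and $1$.

Take $\psi(t)=e^{\sqrt{2x}\,t}$ with $x>0$. The sum of the first two coordinates of (10), and its third coordinate, are respectively
$$2\beta_1e^{\sqrt xA}\cosh(\sqrt xB)\quad\text{and}\quad2\beta_2e^{\sqrt x\hat A}\cosh(\sqrt xB).$$
Choose $\beta_1$ so that $\beta_1\psi(S_1)$ has variance one, and set $\beta_2=\beta_1e^{x(1-\rho)/2}$. The second displayed variable is then the conditional expectation of the first given $(\hat A,B)$. The ratio of their variances is
$$\rho'=\frac{e^{\rho x}\cosh x-1}{e^x\cosh x-1}=\rho+\frac{(1-\rho)^2}2\,x+O(x^2).$$

The first two coordinates of (10) are independent with unit variance. The third has variance $2\rho'$ and, by symmetry, covariance $\rho'$ with each of them. This is the covariance of $\gamma_{\rho'}$, so $\gamma_{\rho'}\in\mathcal L$ by Step 1. For small $x$ we have $\rho'>\rho$. Hence the maximum is one. ∎

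### A.5. Proofs of Theorem 3.7 and Corollary 3.8

Weak closures are closed, so the approximations below may be made successively.

*Proof of Theorem 3.7(a).* A finite convex function is the supremum of countably many affine functions. Pair each affine minorant of $g$ with the one obtained by exchanging its arguments. This shows that $g$ is a pointwise limit of functions
$$g_J(w,w')=\max_{j\le J}\big\{\langle a_j,w+w'\rangle+|\langle b_j,w-w'\rangle|+c_j\big\}.$$

Fix $J$ and $\sigma>0$. Take $W\sim Q$, the common law of the $W_i$, and independent $X^{(1)},\dots,X^{(J)}\sim P_\ell$ from Lemma 3.6. Reweight their joint law by
$$\exp\Big\{-\frac{\sigma^2}2\sum_j\big(\sigma T_\ell(x_j)-\langle a_j,w\rangle\big)^2\Big\}.$$
The reweighted law is log-concave. The weight is at most one, and its expectation has a positive limit as $\ell\to\infty$. Events of vanishing probability therefore still have vanishing probability after reweighting. In particular, for two independent draws,
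$$H_\ell(X^{(j)}-X'^{(j)})-T_\ell(X^{(j)})-T_\ell(X'^{(j)})\to0\quad\text{in probability}.$$

In the limit $\ell\to\infty$, the law of $W$ is proportional to
$$\exp\Big\{-\sum_j\frac{\langle a_j,w\rangle^2}{2(\sigma^2+\sigma^{-2})}\Big\}\,Q(dw).$$
Given $W$, the limit of $\sigma T_\ell(X^{(j)})$ is normal with mean $\langle a_j,W\rangle/(1+\sigma^{-4})$ and variance at most $\sigma^{-2}$.

Now consider the even convex function
$$F(w,x_1,\dots,x_J)=\max_{j\le J}\big\{\sigma H_\ell(x_j)+|\langle b_j,w\rangle|+c_j\big\}.$$
Evaluate it at the pairwise differences of $n$ independent reweighted draws. As $\ell\to\infty$ and then $\sigma\to\infty$, the resulting matrix converges in law to $(g_J(W_i,W_j))_{i<j}$.

It remains to replace $F$ by a norm. Since $F$ is even and convex, it is a pointwise limit of finite maxima
$$F_0(y)=\max_j\{|\langle u_j,y\rangle|+e_j\}.$$
Choose $\kappa>\max_j|e_j|$. Append to each object an independent block with law $N(0,I_q/(2q))$, which preserves log-concavity. For $\varepsilon>0$,
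$$\|(y,z)\|_*=\varepsilon\|y\|+\max_j\big\{|\langle u_j,y\rangle|+(e_j+\kappa)\|z\|\big\}$$
is a norm. As $q\to\infty$, the distances between the appended blocks tend to one in probability. Letting also $\varepsilon\to0$, the norm distances minus $\kappa$ converge to the values of $F_0$. Taking positive parts finishes the proof, since $g\ge0$. ∎

*Proof of Theorem 3.7(b).* Rectangles generate the product sigma-field. Hence $g(W_1,W_2)$ can be approximated in probability by $g_0(\iota(W_1),\iota(W_2))$, where $\iota$ takes finitely many values and $g_0\ge0$ is symmetric. If $g$ takes values in $[a,2a]$, so can $g_0$.

Choose a step function $\tilde\iota$ on $\mathbb R$ such that $\tilde\iota(Z)$ has the law of $\iota(W_1)$ when $Z\sim N(0,1)$. With the triples of Lemma 3.6, put
$$h_\ell(x)=g_0\Big(\tilde\iota\Big(\frac{H_\ell(x)+T_\ell(x)}2\Big),\ \tilde\iota\Big(\frac{H_\ell(x)-T_\ell(x)}2\Big)\Big).$$
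This function is even. Let the $X_i$ be iid from $P_\ell$. Since $\tilde\iota$ has finitely many discontinuities, with probability tending to one,
$$h_\ell(X_i-X_j)=g_0\big(\tilde\iota(T_\ell(X_i)),\ \tilde\iota(T_\ell(X_j))\big)\quad\text{for all }i<j.$$
The matrix on the right converges in law to $(g_0(\iota(W_i),\iota(W_j)))_{i<j}$.

Take $\kappa>\max g_0$, or $\kappa=0$ if $g_0$ takes values in $[a,2a]$. Define $\varrho(x,y)=h_\ell(x-y)+\kappa$ for $x\ne y$, and $\varrho(x,x)=0$. Its nonzero values are within a factor of two of one another, so it satisfies the triangle inequality. Thus $\varrho$ is a translation-invariant metric, and (4) equals $h_\ell(X_i-X_j)$ almost surely. ∎

*Proof of Corollary 3.8.* Let $O$ be the interior of the rejection region. By the portmanteau theorem, the bound $\Pr(O)\le\alpha$ extends from a class of laws to its weak closure. By regularity, $\Pr(O)$ equals the power at the model in question. The statement about $\mathcal T$ now follows from Theorem 3.7(b). The statement about $\mathcal N$ follows by applying Theorem 3.7(a) to the model of Theorem 3.4, with $b$ chosen as in the proof of Theorem 3.5(a). ∎
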